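\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}(\widehat f)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{An Elementary Proof of Validity for the Gaussian Refit Bound
in Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

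\begin{document}
\maketitle

\begin{abstract}
The Gaussian refit of Ni and Huo gives an upper confidence bound for the
prediction error of kernel ridge regression under symmetric noise. Its
validity proof invokes Anderson's inequality, the
Dvoretzky--Kiefer--Wolfowitz inequality and two Berry--Esseen theorems,
one of them for Rademacher chaos.

We give a short, self-contained proof that invokes none of these. It counts
the refits that fall below the noise term and bounds the resulting binomial
probability by convexity. The miscoverage is at most
$\alpha+5\delta+7\delta_N$, where $\delta$ and $\delta_N$ are the
delocalization functionals of Ni and Huo. This removes the Monte Carlo term
and the level-dependent factor from their inequality. The bound holds for
every number of refits and every
$\alpha\le\max\{0.3,\frac12-\sqrt2\,\delta\}$. Excluding a window of width
of order $\delta$ below $\frac12$ is necessary: we show that the original
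statement is false there, and we give the corrected form for all
$\alpha<\frac12$. The rate theorem follows from second moments alone.
\end{abstract}

\noindent\textit{Keywords:} kernel ridge regression; order statistic;
quadratic form; Stein's method; upper confidence bound; wild bootstrap

\section{Introduction}

Kernel ridge regression estimates a function $f^*$ from observations
$y_i=f^*(x_i)+w_i$. The error $\Err$ of the resulting fit cannot be
observed, and under heavy-tailed noise it need not have a mean. One
therefore asks for a statistic $\widehat U_\alpha$ that exceeds it with
probability about $1-\alpha$.

Developing the wild refit of \citet{wainwright}, \citet{nihuo} construct
such a statistic. They add scaled Gaussian noise to the responses $L$ times,
measure how far the fit moves, and take an order statistic of the movements.
Their main theorem asserts that there are universal constants $C_0,C_1$ such
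that, for all $\alpha\in(0,\frac12)$ and $L\ge1$,
\begin{equation}
\pi:=\Pr\bigl(\Err>\widehat U_\alpha\,\big|\,|w|\bigr)
\;\le\;\alpha+\frac{C_0}{\phi(z_{1-\alpha})}(\delta+\delta_N)
+\frac{C_1}{\sqrt L}.
\label{eq:original}
\end{equation}
Here $\delta$ and $\delta_N$, defined in \eqref{eq:deloc}, are small when
the smoothed noise is spread over many directions.

Their argument follows a quantile through a series of approximations. The
Dvoretzky--Kiefer--Wolfowitz inequality replaces the order statistic by a
population quantile, and the inequality of \citet{anderson} changes the
scale of the multipliers. The classical Berry--Esseen theorem is then
inverted to locate the quantile. Finally, a quantitative fourth-moment
theorem for Rademacher chaos, together with cumulant estimates, bounds the
chance that the noise term exceeds it. Most of the difficulty lies in this
last, quoted, result.

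We avoid population quantiles. The bound can fail only if many of the
movements are smaller than the noise term, and given the data their number
is binomial. Write $\beta$ for the relevant binomial tail as a function of
the success probability. Let $W$ be the standardized squared noise term, and
let $r\le1$ be the ratio of the standard deviation of that term to the one
it would have with Gaussian variables in place of the signs. With $Z$
standard normal and $\eta=\sqrt2\,\delta$, the proof is the chain
\begin{equation}
\pi\;\le\;\E\,\beta\bigl(\Phi(rW)+\eta\bigr)
\;\le\;\E\,\beta\bigl(\Phi(rZ)+\eta\bigr)+7\delta_N
\;\le\;\alpha+3\eta+7\delta_N .
\label{eq:chain}
\end{equation}
The first two steps use normal approximations, which we prove together from
one inequality for convex functions. The third is calculus in one variable.

\paragraph{Contributions.}
There are three.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
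\item \textbf{An elementary proof of validity.} We prove \eqref{eq:chain}
from integration by parts, Parseval's identity on the cube and the min--max
principle. It gives \eqref{eq:original} with $C_0=3$ and $C_1=0$ for all
$\alpha\le\max\{0.3,\frac12-\sqrt2\,\delta\}$ (Theorem~\ref{thm:validity}).
\item \textbf{A necessary correction near the median.} No universal
constants make \eqref{eq:original} true on all of $(0,\frac12)$: the
miscoverage can tend to one with $\frac12-\alpha\sim\delta/6$
(Proposition~\ref{prop:false}). Dividing the $\delta$ term by $1-2\alpha$
restores the whole range.
\item \textbf{Rate optimality from second moments.} We recover the rate
theorem without the Borell--TIS and Hanson--Wright inequalities, and under
a weaker condition on the noise (Theorem~\ref{thm:rate}).
\end{enumerate}

As in \citet{nihuo}, the guarantees concern a linear smoother with a fixed
penalty. The procedure is theirs, as is the idea of comparing the two
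quadratic forms through the normal law. Our normal approximation adapts an
idea of \citet{shaozhang}; see \S\ref{sec:related}.

\section{Setup}

\begin{table}[t]
\centering
\caption{Notation. Functions are identified with their values at the design
points when they appear in an empirical norm or next to a matrix.}
\label{tab:notation}
\small
\begin{tabular}{@{}ll@{}}
\toprule
$\langle u,v\rangle_n$, $\norm{u}_n$ &
  $n^{-1}\sum_iu_iv_i$ and the associated norm\\
$\norm{\cdot}$, $\norm{\cdot}_{\op}$, $\norm{\cdot}_F$ &
  Euclidean, operator and Frobenius norms\\
$u\circ v$, $|u|$ & coordinatewise product and absolute value\\
$x_+$, $x_-$ & $\max\{x,0\}$ and $\max\{-x,0\}$\\
$\varepsilon$, $\xi$, $Z$ &
  uniform on $\{-1,1\}^n$; $\mathcal N(0,I_n)$; $\mathcal N(0,1)$\\
$\phi$, $\Phi$, $z_{1-\alpha}$ &
  density, distribution function and $(1-\alpha)$-quantile of $Z$\\
$d_K(S)$ & $\sup_z|\Pr(S\le z)-\Phi(z)|$\\
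\bottomrule
\end{tabular}
\end{table}

Let $x_1,\dots,x_n$ be fixed and let $y_i=f^*(x_i)+w_i$, where $f^*$ belongs
to a reproducing kernel Hilbert space $\HH$. Write $K$ for the Gram matrix
of the design. Table~\ref{tab:notation} lists the general notation.

\begin{assumption}[Bounded target and kernel]\label{as:model}
$\norm{f^*}_\HH\le B$ for a known $B$, and $\max_iK_{ii}\le\kappa^2$.
\end{assumption}

\begin{assumption}[Conditional symmetry]\label{as:noise}
$w=\varepsilon\circ|w|$, where $\varepsilon$ is uniform on $\{-1,1\}^n$ and
independent of $|w|$.
\end{assumption}

\paragraph{The estimator.}
For a fixed $\lambda>0$ and $v\in\R^n$, let $\MM(v)$ minimize
$\norm{v-f}_n^2+\lambda\norm f_\HH^2$ over $f\in\HH$. The map $\MM$ is
linear, and $\MM(v)$ takes the values $Hv$ at the design points, where
$H=K(K+n\lambda I)^{-1}$. The fit is $\widehat f=\MM(y)$ and its prediction
error is $\Err=\norm{\widehat f-f^*}_n^2$.

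\section{The calibrated wild-refit bound}

We recall the bound of \citet{nihuo} in \S\ref{sec:bound}, and state the two
lemmas behind \eqref{eq:chain} in \S\ref{sec:lemmas}.

\subsection{The theoretical bound}\label{sec:bound}

The worst-case envelope and the bias input are
\begin{equation}
a_i:=|y_i-\widehat f(x_i)|+\bigl(\norm{\widehat f}_\HH+B\bigr)\sqrt{K_{ii}},
\qquad b:=\tfrac12B\sqrt\lambda .
\label{eq:inputs}
\end{equation}
The validity proof uses only the following properties, checked in
Appendix~\ref{app:envelope}:
\begin{equation}
a_i\ge|w_i|\quad\text{for all }i,\qquad b\ge\norm{(H-I)f^*}_n .
\label{eq:envelope}
\end{equation}
Let $\xi^1,\dots,\xi^L$ be independent copies of $\xi$, independent of the
data. The movements are
\[
m_l:=\norm{\MM(y+\xi^l\circ a)-\MM(y)}_n=\norm{H(\xi^l\circ a)}_n ,
\]
and with $m_{(k)}$ the $k$th smallest of them, the bound is
\[
\widehat U_\alpha:=(m_{(k)}+b)^2,\qquad k:=\lceil(L+1)(1-\alpha)\rceil .
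\]
As usual, $m_{(L+1)}:=\infty$.

\subsection{Normal approximation and calibration}\label{sec:lemmas}

\paragraph{Normal approximation.}
A squared movement is a quadratic form in Gaussian variables, and the
squared noise term $\norm{Hw}_n^2$ is a quadratic form in signs. One
argument handles both (Appendix~\ref{app:normal}).

\begin{lemma}[Quadratic forms]\label{lem:normal}
Let $A$ be a symmetric matrix with $2\norm A_F^2=1$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $d_K(\xi^\top A\xi-\tr A)\le2\norm A_{\op}$.
\item If $A$ has zero diagonal, then
$d_K(\varepsilon^\top A\varepsilon)\le9\norm A_{\op}$.
\end{enumerate}
\end{lemma}

\paragraph{Calibration.}
Suppose $k\le L$ and put $j:=L+1-k=\lfloor\alpha(L+1)\rfloor$. Let
$\beta:\R\to[0,1]$ be the distribution function of the $k$th smallest of $L$
independent uniform variables on $[0,1]$. Thus $\beta(u)$ is the chance that
at least $k$ of $L$ independent events of probability $u$ occur, and
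\begin{equation}
\beta'(u)\propto u^{k-1}(1-u)^{j-1}\quad(0<u<1),\qquad
\int_0^1\beta=\frac j{L+1}\le\alpha .
\label{eq:beta}
\end{equation}
The last relation says that $\E\,\beta(\Phi(Z))\le\alpha$. The next lemma,
proved in Appendix~\ref{app:calibration}, allows a smaller variance and a
small shift, at a cost that does not depend on $L$.

\begin{lemma}[Calibration]\label{lem:calibration}
If $0\le r\le1$ and $0\le\eta\le\frac12-\alpha$, then
$\E\,\beta(\Phi(rZ)+\eta)\le\alpha+3\eta$.
\end{lemma}

\section{Validity and rate optimality}

Let $M:=\diag(|w|)H^\top H\diag(|w|)$, and let $N$ be $M$ with its diagonal
set to zero. The delocalization functionals are
\begin{equation}
\delta:=\frac{\norm M_{\op}}{\norm M_F},\qquad
\delta_N:=\frac{\norm N_{\op}}{\norm N_F},\qquad
\rho:=\frac{\norm{M-N}_F}{\norm M_F},
\label{eq:deloc}
\end{equation}
with $0/0:=0$. Recall that $\pi$ is the miscoverage probability given $|w|$.

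\subsection{Validity}

\begin{theorem}[Validity]\label{thm:validity}
Let Assumptions~\ref{as:model} and~\ref{as:noise} hold, and let
$\alpha\in(0,\frac12)$ and $L\ge1$. Then
\begin{equation}
\pi\le\alpha+5\delta+7\delta_N
\label{eq:main}
\end{equation}
whenever $\alpha\le\frac12-\sqrt2\,\delta$, or $\alpha\le0.3$, or
$\rho\le0.95$. Without any of these conditions,
\begin{equation}
\pi\le\alpha+\frac{5\delta}{1-2\alpha}+7\delta_N .
\label{eq:all}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:validity}. Because
$3/\phi\ge3\sqrt{2\pi}>7$, inequality \eqref{eq:main} implies
\eqref{eq:original} with $C_0=3$ and $C_1=0$. The only cases left out have
$\alpha$ within $\sqrt2\,\delta$ of $\frac12$ and $M$ close to diagonal. In
that regime \eqref{eq:original} is false.

\begin{proposition}[Failure near the median]\label{prop:false}
There is a sequence of problems satisfying Assumptions~\ref{as:model}
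and~\ref{as:noise}, with the inputs \eqref{eq:inputs}, along which
\[
\delta\to0,\qquad\delta_N/\delta\to1,\qquad L\to\infty,\qquad
(\tfrac12-\alpha)/\delta\to\tfrac16,\qquad\pi\to1 .
\]
\end{proposition}

Along this sequence the right side of \eqref{eq:original} tends to
$\frac12$, whatever $C_0$ and $C_1$ are. The sequence also shows that the
width $\sqrt2\,\delta$ of the excluded window and the factor
$1/(1-2\alpha)$ in \eqref{eq:all} are of the right order. The construction
is in Appendix~\ref{app:false}.

The cause is skewness. Step~3 of the validity proof in \citet{nihuo} takes
the $(1-\alpha)$-quantile of the centred Gaussian form to be positive for
every $\alpha<\frac12$. But the median of a chi-square variable lies below
its mean, and when $M$ is nearly diagonal the form in signs is nearly equal
to that mean. Their asymptotic conclusions at a fixed level are unaffected.

\begin{remark}[Other linear smoothers]
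The proof applies to $\widehat f=Hy$ for any fixed matrix $H$, and to any
data-dependent $(a,b)$ satisfying \eqref{eq:envelope}. It therefore includes
the extension to symmetric linear smoothers noted by \citet{nihuo}.
\end{remark}

\subsection{Rate optimality}

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K/n$, and let
$d_n:=\tr H$. In this subsection $\alpha$, $B$ and $\kappa$ are fixed as
$n\to\infty$, while $L$ may vary subject to $k\le L$.

\begin{assumption}[Eigendecay, penalty and noise scale]\label{as:rate}
For constants $s>\frac12$, $C_D$ and $\sigma$, uniformly in $i\le n$,
\[
\mu_i\asymp i^{-2s},\qquad\lambda\asymp n^{-2s/(2s+1)},\qquad
(H^2)_{ii}\le C_Dd_n/n,\qquad\E w_i^4\le\sigma^4 .
\]
\end{assumption}

The first three conditions are those of \citet{nihuo}. The fourth is implied
by their sub-Gaussian condition.

\begin{theorem}[Rate optimality]\label{thm:rate}
Under Assumptions~\ref{as:model}, \ref{as:noise} and~\ref{as:rate},
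$\E\,\widehat U_\alpha=O(n^{-2s/(2s+1)})$, and hence
$\widehat U_\alpha=O_P(n^{-2s/(2s+1)})$. If moreover $\tr M\ge c_0d_n$ with
probability tending to one, for some $c_0>0$, then
$\widehat U_\alpha/\Err=O_P(1)$.
\end{theorem}

The condition $\tr M\ge c_0d_n$ is their noise-energy assumption. The proof
is in Appendix~\ref{app:rate}.

\section{Related work}\label{sec:related}

We know of no proof of the validity theorem other than that of
\citet{nihuo}. Our ingredients come from two literatures.

\paragraph{Normal approximation of quadratic forms.}
Up to its constants, Lemma~\ref{lem:normal} is known. Part (i) follows from
the classical Berry--Esseen theorem. For part (ii) see \citet{gt} and
\citet[Theorem~3.1]{shaozhang}, and for general Rademacher chaos see
\citet{dk}. The closest argument to ours is that of Shao and Zhang. They
exploit the fact that the derivative of the solution of the equation of
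\citet{stein} is a difference of monotone functions, and \citet{ertz} carry
this to Rademacher functionals. Lemma~\ref{lem:stein} recasts their idea in
terms of convex functions. In the notation of Appendix~\ref{app:normal},
Shao and Zhang control $V_++V_-$ and $V_+-V_-$ by two separate expansions
into pairwise covariances, which apply to general i.i.d.\ variables. For
signs we work with $V_+$ alone. A tangent-line inequality and the Poincar\'e
inequality then replace both expansions.

\paragraph{Resampling with finitely many draws.}
Conditioning on the data to obtain a binomial count is a standard device.
\citet{hall} used it to study bootstrap coverage with a fixed number of
resamples, and \citet{pk} give finite-sample bounds. The error in their
Theorem~1 is the distance of the success probability from the uniform law.
That distance need not be small here, because $r$ may be far from one.
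Lemma~\ref{lem:calibration} supplies the one-sided bound needed instead.

\medskip
The remaining tools are also borrowed. The one-sided sums $V_\pm$ are
familiar from concentration inequalities \citep{blm}. Gaussian integration
by parts is used in Stein's method by \citet{chatterjee} and \citet{np}, and
the former bounds the resulting variance by a Poincar\'e inequality. The
eigenvalue comparison that replaces Anderson's inequality is standard.

\section{Discussion}

Treating the Monte Carlo step exactly shortens the proof and sharpens the
result. The term $C_1/\sqrt L$ came from estimating a quantile, and the
factor $1/\phi(z_{1-\alpha})$ came from inverting a distribution function.
Neither operation is needed. At level $95\%$, for instance, $L=19$ refits
already give a finite bound with miscoverage at most
$0.05+5\delta+7\delta_N$.

Like the original, this guarantee is informative only when $\delta$ and
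$\delta_N$ are small. It does not cover the data-driven envelope of
\citet{nihuo}, which need not satisfy \eqref{eq:envelope}.

\appendix
\section{Proofs}

Appendices~\ref{app:tools}--\ref{app:validity} contain the whole proof of
Theorem~\ref{thm:validity}.

\subsection{Probabilistic tools}\label{app:tools}

For a function $V$ of $\varepsilon$, let $V^{(l)}$ be its value after the
$l$th sign is flipped. The Poincar\'e inequality on the cube reads
\begin{equation}
\Var V\le\tfrac14\sum_l\E(V-V^{(l)})^2=\tfrac12\sum_l\E(V-V^{(l)})_+^2 .
\label{eq:poincare}
\end{equation}
Indeed, if $V=\sum_Tc_T\prod_{i\in T}\varepsilon_i$, the first two
expressions are $\sum_{T\ne\emptyset}c_T^2$ and $\sum_T|T|c_T^2$, and
$V-V^{(l)}$ has a symmetric law.

Call $g:\R\to\R$ a \emph{test function} if it is convex and $0\le g'\le1$.
At a corner, a prime denotes the left derivative.

\begin{lemma}[Convex form of Stein's method]\label{lem:stein}
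Let $\E S^2<\infty$, and let $V_+$ and $V_-$ have mean one and variance at
most $\tau^2$. If
\begin{equation}
\E[V_-g'(S)]\le\E[Sg(S)]\le\E[V_+g'(S)]
\label{eq:sandwich}
\end{equation}
for every test function $g$, then $d_K(S)\le\tau$.
\end{lemma}

\begin{proof}
We have
$|\E[(V_\pm-1)g'(S)]|=|\E[(V_\pm-1)(g'(S)-\frac12)]|\le\tau/2$. Hence
$|\E[g'(S)-Sg(S)]|\le\tau/2$ for every test function. It therefore suffices
to solve
\begin{equation}
f'(x)-xf(x)=\mathbf 1\{x\le z\}-\Phi(z)
\label{eq:stein}
\end{equation}
by a difference of two test functions, for each $z$.

The function $R(x):=\Phi(x)/\phi(x)=\int_0^\infty e^{xu-u^2/2}\,du$ is
convex, with $R'=1+xR$ and $R'(-\infty)=0$. Put $f(x):=\Phi(-z)R(x)$ for
$x\le z$, and $f(x):=\Phi(z)R(-x)$ for $x>z$. Then $f$ is continuous and
solves \eqref{eq:stein}. It is convex on each side of $z$, its slope tends
to $0$ at $\pm\infty$, and by \eqref{eq:stein} its slope drops by exactly
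$1$ at $z$. So $f(x)+(x-z)_+$ and $(x-z)_+$ are test functions with
difference $f$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:normal} (quadratic forms)}
\label{app:normal}

\emph{Part (i).} After a rotation, the form is
$S=\sum_i\ell_i(\xi_i^2-1)$, where the $\ell_i$ are the eigenvalues of $A$.
Integration by parts in $\xi_i$ gives
$\E[(\xi_i^2-1)g(S)]=2\ell_i\E[\xi_i^2g'(S)]$. So \eqref{eq:sandwich} holds
with equality for $V_+=V_-=2\sum_i\ell_i^2\xi_i^2$. This variable has mean
one and variance $8\sum_i\ell_i^4\le4\norm A_{\op}^2$, and
Lemma~\ref{lem:stein} applies.

\medskip\noindent
\emph{Part (ii).} Put
\[
S:=\varepsilon^\top A\varepsilon,\qquad
X_i:=2\varepsilon_i(A\varepsilon)_i,\qquad V_\pm:=\sum_i(X_i)_\pm^2 .
\]
Then $\sum_iX_i=2S$, and flipping $\varepsilon_i$ sends $(X_i,S)$ to
$(-X_i,S-2X_i)$. In particular $X_i$ has a symmetric law, so
$\E V_\pm=\frac12\sum_i\E X_i^2=2\norm A_F^2=1$. The same flip, followed by
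the tangent-line inequality $g(S-2X_i)\ge g(S)-2X_ig'(S)$, gives
\begin{align*}
\E[X_ig(S)]&=\E\bigl[(X_i)_+\{g(S)-g(S-2X_i)\}\bigr]
  \le2\,\E[(X_i)_+^2g'(S)],\\
\E[X_ig(S)]&=\E\bigl[(X_i)_-\{g(S-2X_i)-g(S)\}\bigr]
  \ge2\,\E[(X_i)_-^2g'(S)].
\end{align*}
Summing over $i$ yields \eqref{eq:sandwich}.

It remains to bound the variances. For $i\ne l$, flipping $\varepsilon_l$
subtracts $4\varepsilon_iA_{il}\varepsilon_l$ from $X_i$. The tangent-line
inequality for $x\mapsto x_+^2$ therefore gives
\[
V_+-V_+^{(l)}\le(X_l)_+^2+8\varepsilon_l(Au)_l,
\qquad u_i:=\varepsilon_i(X_i)_+ ,
\]
and $\norm u^2=V_+$. Since $X_l$ is, up to sign, a weighted sum of
independent signs,
$\E X_l^4\le3(\E X_l^2)^2\le12\norm A_{\op}^2\,\E X_l^2$. By
\eqref{eq:poincare} and $\sum_l\E X_l^2=2$,
\[
\Var V_+\le\sum_l\E(X_l)_+^4+64\,\E\norm{Au}^2
\le(12+64)\norm A_{\op}^2\le(9\norm A_{\op})^2 .
\]
Replacing $A$ by $-A$ gives the same bound for $V_-$, and
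Lemma~\ref{lem:stein} applies. \qed

\subsection{Proof of Lemma~\ref{lem:calibration} (calibration)}
\label{app:calibration}

Put $p:=\frac12+\eta$, $q:=\frac12-\eta$ and $D_r:=\Phi(r|Z|)-\frac12$. By
the symmetry of $Z$, the expectation to be bounded is
$\frac12\E[\beta(p+D_r)+\beta(p-D_r)]$. We bound the bracket by a
nondecreasing function of $D_r$, which reduces the problem to $r=1$.

Let $c:=p/q$. Since $q\ge\alpha\ge j/(L+1)$, we have $1\le c\le k/j$, and so
$k-1\ge c(j-1)$. By \eqref{eq:beta}, $\beta'$ is then nondecreasing on
$(0,p]$, so $\beta$ is convex on $(-\infty,p]$. Write
$p-d=c^{-1}(p-cd)+(1-c^{-1})p$ and note that $1-c^{-1}\le4\eta$. For $d\ge0$
this gives
\[
\beta(p+d)+\beta(p-d)\le\psi(d)+4\eta,\qquad
\psi(d):=\beta(p+d)+c^{-1}\beta(p-cd).
\]
The function $\psi$ is continuous and equals $1$ for $d\ge q$. For $0<d<q$,
put $t:=(p+d)/(p-cd)\ge1$. Then $(q+cd)/(q-d)=1+c(t-1)\le t^c$ by
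Bernoulli's inequality, whence
\[
\frac{\beta'(p+d)}{\beta'(p-cd)}
=t^{k-1}\Bigl(\frac{q-d}{q+cd}\Bigr)^{j-1}\ge t^{k-1-c(j-1)}\ge1 .
\]
So $\psi$ is nondecreasing. Finally, $D_r\le D_1$ and $D_1$ is uniform on
$[0,\frac12]$. Therefore
\[
\E\,\beta\bigl(\Phi(rZ)+\eta\bigr)\le\int_0^{1/2}\psi+2\eta
=\int_p^1\beta+c^{-2}\int_0^p\beta+3\eta\le\alpha+3\eta ,
\]
by \eqref{eq:beta}. \qed

\subsection{The worst-case envelope}\label{app:envelope}

The reproducing property gives
$|\widehat f(x_i)-f^*(x_i)|\le(\norm{\widehat f}_\HH+B)\sqrt{K_{ii}}$, so
$a_i\ge|w_i|$. For the bias, the first-order condition defining $\MM$ is
\begin{equation}
\langle v-\MM(v),h\rangle_n=\lambda\langle\MM(v),h\rangle_\HH
\qquad(h\in\HH).
\label{eq:foc}
\end{equation}
Put $f^\dagger:=\MM(f^*)$, and take $v=f^*$ and $h=f^*-f^\dagger$. Then
\begin{equation}
\norm{(H-I)f^*}_n^2
\le\lambda\norm{f^\dagger}_\HH\bigl(B-\norm{f^\dagger}_\HH\bigr)
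\le\tfrac14\lambda B^2=b^2 .
\label{eq:bias}
\end{equation}
This proves \eqref{eq:envelope}.

\subsection{Proof of Theorem~\ref{thm:validity} (validity)}
\label{app:validity}

Condition on $|w|$. By \eqref{eq:envelope},
$\norm{\widehat f-f^*}_n\le\norm{Hw}_n+b$. So the bound can fail only if at
least $k$ movements are smaller than $\norm{Hw}_n$. This is impossible if
$k=L+1$ or $M=0$, and we exclude those cases. Put
\[
\eta:=\sqrt2\,\delta,\qquad
r:=\frac{\norm N_F}{\norm M_F}=\sqrt{1-\rho^2},\qquad
W:=\frac{\varepsilon^\top N\varepsilon}{\sqrt2\norm N_F},
\]
so that
$\norm{Hw}^2=\varepsilon^\top M\varepsilon=\tr M+\sqrt2\norm M_F\,rW$.

\medskip\noindent
\emph{Step 1 (counting).} Condition on $\varepsilon$ as well. Then $a$ is
fixed and the movements are i.i.d. For a fixed vector $u$, the variable
$\norm{H(\xi\circ u)}^2$ has the law of $\sum_i\ell_i(u)\xi_i^2$, where the
$\ell_i(u)$ are the ordered eigenvalues of $H\diag(u)^2H^\top$. By
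\eqref{eq:envelope} and the min--max principle, $\ell_i(a)\ge\ell_i(|w|)$.
With Lemma~\ref{lem:normal}(i) for $A=M/(\sqrt2\norm M_F)$, this gives
\[
\Pr\bigl(m_l<\norm{Hw}_n\,\big|\,\varepsilon\bigr)
\le\Pr\bigl(\xi^\top M\xi\le\varepsilon^\top M\varepsilon
\,\big|\,\varepsilon\bigr)\le\Phi(rW)+\eta .
\]
Hence $\pi\le\E\,\beta(\Phi(rW)+\eta)$.

\medskip\noindent
\emph{Step 2 (averaging over the signs).} The function
$x\mapsto\beta(\Phi(rx)+\eta)$ is nondecreasing with values in $[0,1]$.
Integrating over its level sets shows that replacing $W$ by $Z$ changes its
expectation by at most $d_K(W)$. By Lemma~\ref{lem:normal}(ii),
$d_K(W)\le9\delta_N/\sqrt2\le7\delta_N$ when $N\ne0$. When $N=0$ the
function is constant. In both cases
\begin{equation}
\pi\le\E\,\beta\bigl(\Phi(rZ)+\eta\bigr)+7\delta_N .
\label{eq:master}
\end{equation}
If $\alpha\le\frac12-\eta$, Lemma~\ref{lem:calibration} and
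$3\eta\le5\delta$ give \eqref{eq:main}, and hence \eqref{eq:all}.

\medskip\noindent
\emph{Step 3 (the remaining levels).} Let $\alpha>\frac12-\eta$, so that
$5\delta>\frac74(1-2\alpha)$. Then the right side of \eqref{eq:all} exceeds
one. So does the right side of \eqref{eq:main} if $\alpha\le0.3$. Finally,
let $\rho\le0.95$. The density of $\Phi(rZ)$ at $\Phi(x)$ is
$\phi(x/r)/(r\phi(x))\le1/r$, and
$\int_\R\{\beta(u+\eta)-\beta(u)\}\,du=\eta$. Deleting $\eta$ from
\eqref{eq:master} thus costs at most $\eta/r\le5\delta$, and
Lemma~\ref{lem:calibration} with zero shift gives \eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:false} (failure near the median)}
\label{app:false}

Let $n$ be even, and let $J$ be the permutation matrix exchanging
coordinates $2i-1$ and $2i$ for each $i$. For $0<t<\frac12$ set
\[
H:=t(I+tJ),\qquad K:=H(I-H)^{-1},\qquad\lambda:=1/n,\qquad
f^*:=0,\qquad B:=t^2,\qquad w:=\varepsilon .
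\]
The eigenvalues of $H$ lie in $(0,\frac34)$. So $K$ is a positive definite
kernel on $\{1,\dots,n\}$, bounded by $3$, whose ridge smoother is $H$.
Since $M=t^2\{(1+t^2)I+2tJ\}$, we have $\delta_N=n^{-1/2}$, and
$\delta\to n^{-1/2}$ as $t\to0$.

Let $t\to0$ with $n$, $\alpha$, $L$ and all random vectors fixed. Then
$H/t\to I$, $K\to0$ and $b/t\to0$. Also
$\norm{\widehat f}_\HH^2=\varepsilon^\top H(I-H)\varepsilon\to0$, so
$a_i\to1$ for every $i$. Hence $n\Err/t^2\to n$, while
$n\widehat U_\alpha/t^2$ tends to the $k$th smallest of the
$\norm{\xi^l}^2$. Ties have probability zero, so
\[
\pi\to\beta(p_n),\qquad p_n:=\Pr(\chi_n^2<n).
\]

Consider a sum of $n$ i.i.d.\ non-lattice variables with variance $\nu^2$
and finite third central moment $\gamma$. By the one-term Edgeworth
expansion \citep[\S XVI.4]{feller}, it is at most its mean with probability
$\frac12+\gamma/(6\nu^3\sqrt{2\pi n})+o(n^{-1/2})$, where $\pi$ is the
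circle constant in this formula only. For $\chi_1^2$ we have $\nu^2=2$ and
$\gamma=8$, so $\sqrt n\,(p_n-\frac12)\to0.188\ldots>\frac16$.

Take $\alpha:=\frac12-1/(6\sqrt n)$. For large $n$ we have $p_n>1-\alpha$.
Since $k/L\to1-\alpha$, the law of large numbers gives $\beta(p_n)\to1$ as
$L\to\infty$. For each such $n$, choose $L\ge n$ with $\beta(p_n)>1-1/n$.
Then choose $t$ so small that $\pi>1-2/n$ and $|\sqrt n\,\delta-1|<1/n$.
\qed

\subsection{Proof of Theorem~\ref{thm:rate} (rate optimality)}
\label{app:rate}

By Assumption~\ref{as:rate},
$d_n\asymp\sum_{i\le n}\min\{1,i^{-2s}/\lambda\}\asymp\lambda^{-1/(2s)}
\asymp n\lambda\to\infty$.

\medskip\noindent
\emph{Part (i): the size of the bound.} At least $j$ movements are as large
as $m_{(k)}$. Since $j=\lfloor\alpha(L+1)\rfloor\ge1$, we have
$j\ge\alpha L/2$. Thus
\[
\E[m_{(k)}^2\mid w]\le\frac Lj\,\E[m_1^2\mid w]
\le\frac2{\alpha n}\sum_ia_i^2(H^2)_{ii}
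\le\frac{2C_Dd_n}{\alpha n}\norm a_n^2 .
\]
The first inequality in \eqref{eq:bias} forces $\norm{f^\dagger}_\HH\le B$.
Using $\widehat f=f^\dagger+\MM(w)$ and
$\norm{(I-H)y}_n\le\norm w_n+\kappa B$, we get
\[
\norm a_n\le\norm w_n+3\kappa B+\kappa\norm{\MM(w)}_\HH .
\]
Taking $v=w$ and $h=\MM(w)$ in \eqref{eq:foc} gives
$\lambda\norm{\MM(w)}_\HH^2\le\langle w,Hw\rangle_n$. The right side has
mean at most $\sigma^2d_n/n=O(\lambda)$, because $\E w_iw_l=0$ for $i\ne l$.
Hence $\E\norm a_n^2=O(1)$ and
$\E\,\widehat U_\alpha\le2\E m_{(k)}^2+2b^2=O(\lambda)$.

\medskip\noindent
\emph{Part (ii): the ratio.} With $v:=(H-I)f^*$,
\[
n\Err=\norm{Hw+v}^2\ge\tr M+\varepsilon^\top N\varepsilon+2v^\top Hw .
\]
The last two terms have second moments at most $2\sigma^4\tr(H^4)$ and
$4\sigma^2nb^2$, and both of these are $O(d_n)$. So with probability tending
to one, $n\Err\ge c_0d_n/2$. Since $d_n/n\asymp\lambda$, Part (i) gives
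$\widehat U_\alpha/\Err=O_P(1)$. \qed

\end{document}
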